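\documentclass[reprint,onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\artanh}{\operatorname{artanh}}

\begin{document}

\title{An Exact Law of Minimum Synergy for Groups Pooling Independent Signals\\ about a Fair Binary Event}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Groups that invest in an uncertain environment grow at a rate set by the information their members hold about it. Synergy can make this rate exceed the sum of the members' own rates, but it is not known how much synergy is unavoidable, or which combinations of group growth rates can exist. Here we solve the first problem, and the second for nested groups, when the event has two equally likely outcomes and the signals are statistically independent but otherwise arbitrary. We write each optimal growth rate as $\Gamma(\tau)=\log 2-2^{-\tau}h(2^{\tau-1})$, where $h$ is the binary entropy, and prove that $\tau$ is superadditive when groups merge. The OR gate attains equality, so this gives the exact minimum synergy for any number of agents with any individual growth rates. For example, two independent groups that each hold $\Gamma(1/2)\approx0.383$ bits must together know the outcome with certainty. We then show that superadditivity and $0\le\tau\le1$ are the only constraints on the growth rates in a hierarchy of groups, and we realize every admissible profile with an explicit logic circuit.
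\end{abstract}

\maketitle

\section{Introduction}

Firms, teams and animal societies bring together individuals who observe different parts of the world. When resources are repeatedly reinvested at fair odds, the long-run value of these observations is their mutual information with the environment~\cite{kelly,cover}. Kemp, Kline and Bettencourt~\cite{kemp} used this fact to build a theory of cooperation. In their theory the advantage of a group over the sum of its members is information synergy~\cite{schneidman,bettencourt}, and groups should select members so as to maximize it.

Their main example is a random logic circuit with independent inputs and a binary output. It shows that synergy can be large, and that the information of individual signals predicts it poorly. They leave to future work the construction of environments with prescribed synergy. Two basic questions are therefore open. Is synergy a feature of special environments, or is some of it forced? And which growth rates can a collection of groups have at the same time?

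Related questions have exact answers in other settings. Mrs.\ Gerber's lemma~\cite{wz} and the extremes of information combining~\cite{land,sutskover} give sharp bounds for parities of independent bits, and for symmetric observations that are independent \emph{given} the event. Observations of the latter kind are never synergistic. Unconditionally independent signals describe instead agents who see different causes of the event~\cite{hong}. For such signals it is classical that mutual information is superadditive, so synergy is nonnegative.

The closest earlier work is by He, Sandomirskiy and Tamuz~\cite{hst}, who extend results of Ref.~\cite{gutmann}. They characterize the belief distributions that two independent signals can induce about a binary event. For any number of signals they give necessary conditions on the mutual informations, which show that dividing information among independent agents wastes some of it. These conditions do not give the exact loss, nor the least information that a partly informed group must have.

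Here we determine both for a binary event with equally likely outcomes and independent signals. We find a change of scale under which growth rates remain superadditive and the inequality is attained for all feasible individual rates. The result has the form of an entropy power inequality, with the OR gate in the role of the Gaussian. It holds for any number of agents and any signal alphabets. In the same setting, it leads to a complete solution of the design problem for nested groups.

\section{Theory of Minimum Synergy}

We first recall how information sets the growth rate of a group. We then introduce the new scale, state the minimum synergy law, and derive its consequences for group formation. The law is proved in the Appendix. Logarithms are natural, and $h(m)=-m\log m-(1-m)\log(1-m)$.

\subsection{Collective Growth with Independent Signals}

An environment consists of an event $E$ and signals $\bm S=(S_1,\dots,S_l)$. A group $g\subseteq\{1,\dots,l\}$ observes $\bm S_g=(S_j)_{j\in g}$ and divides its resources among the outcomes. At fair odds, the best allocation is $P(E|\bm S_g)$ and yields the growth rate~\cite{kelly,kemp}
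\begin{equation}
\gamma_g=I(E;\bm S_g).
\end{equation}
The synergy of the group is $\gamma_g-\sum_{j\in g}\gamma_j$, which is the quantity $-R_P$ of Ref.~\cite{kemp}.

Throughout, $E\in\{0,1\}$ is \emph{fair}, meaning that $P(E=1)=1/2$, and the signals are mutually independent. The signals may be discrete or continuous, and $P(E|\bm S)$ is otherwise unrestricted.

\subsubsection{Growth measured in shares}

Consider an event that occurs exactly when at least one of several independent alarms rings. Since $E$ is fair, all alarms are silent with probability $1/2$. Suppose a group watches some of the alarms, and that these are all silent with probability $2^{-\tau}$. If one rings, the group knows the outcome. Otherwise it assigns probability $2^{\tau-1}$ to $E=0$. Its growth rate is
\begin{equation}\label{eq:Gamma}
\Gamma(\tau)=\log2-2^{-\tau}h\big(2^{\tau-1}\big),\qquad 0\le\tau\le1 .
\end{equation}
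The function $\Gamma$ increases from $0$ to $\log2$ and is strictly convex (App.~\ref{app:scale}).

In an arbitrary environment we define the \emph{share} of an observation $Z$ as
\begin{equation}
\tau(Z)=\Gamma^{-1}\big(I(E;Z)\big)\in[0,1],
\end{equation}
and we write $\tau_g=\Gamma^{-1}(\gamma_g)$. A share depends only on the growth rate, so it can be measured without knowing what the group observes.

\subsection{The minimum synergy law}

In the alarm environment the shares of disjoint groups add. Our main result is that no environment does worse.

\begin{theorem}\label{thm:main}
Let $E$ be a fair binary event, and let $X$ and $Y$ be independent random variables. Then
\begin{equation}\label{eq:main}
\tau(X,Y)\ \ge\ \tau(X)+\tau(Y).
\end{equation}
\end{theorem}

Since $\Gamma$ is strictly convex and $\Gamma(0)=0$, this is strictly stronger than $I(E;X,Y)\ge I(E;X)+I(E;Y)$ whenever both signals are informative. For independent signals the synergy equals $I(X;Y|E)$. Theorem~\ref{thm:main} therefore also gives the least dependence that observing a fair binary effect induces between its independent causes, the phenomenon known as explaining away~\cite{pearl}.

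\subsubsection{Guaranteed growth and the value of diversity}

Adding members one at a time gives the exact guarantee for a group of any size.

\begin{corollary}\label{cor:group}
Let $E$ be fair and binary. Independent signals with growth rates $\gamma_1,\dots,\gamma_k\in[0,\log 2]$ exist if and only if $\sum_j\Gamma^{-1}(\gamma_j)\le1$. In that case the least possible growth rate of the pooled group is
\begin{equation}\label{eq:guarantee}
\Gamma\Big(\sum_{j=1}^k\Gamma^{-1}(\gamma_j)\Big).
\end{equation}
\end{corollary}

Necessity and the lower bound follow from Theorem~\ref{thm:main}. To attain the bound, give agent $j$ an alarm that is silent with probability $2^{-\tau_j}$, and add an unobserved alarm that makes $E$ fair.

Equation~\eqref{eq:guarantee} turns the benefit of diversity into a guarantee. The function $\Gamma^{-1}$ is strictly concave. Among feasible groups with the same total $\sum_j\gamma_j$, the guaranteed growth therefore rises whenever two members' rates are moved closer together. An organizer who knows only the individual rates, and wants the best worst case, should maximize the sum of shares.

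\section{Designing Synergy with Logic Circuits}

We now turn to the construction of environments with prescribed growth rates. The OR gate supplies the unavoidable synergy. Modular sums, which generalize the XOR gate, supply any additional amount.

\subsection{OR Gates of Distributed Alarms}

Assign a weight $w_g\ge0$ to each nonempty group, with $\sum_gw_g\le1$. For every $g$ and every $j\in g$, draw an independent uniform variable $U_{g,j}\in[0,1)$. Agent $j$ observes $S_j=(U_{g,j})_{g\ni j}$, so the signals are independent. The alarm of group $g$ is silent when
\begin{equation}
\Big(\sum_{j\in g}U_{g,j}\Big)\bmod1\ <\ 2^{-w_g}.
\end{equation}
A further independent alarm, seen by nobody, is silent with probability $2^{\sum_gw_g-1}$. Let $E$ be the OR of all the alarms. Then $E$ is fair.

As in additive secret sharing, a set of agents $B$ knows the alarm of $g$ if $g\subseteq B$, and otherwise knows nothing about it. Different alarms use independent variables. Hence, for every $B$,
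\begin{equation}\label{eq:design}
\gamma_B=\Gamma\Big(\sum_{g\subseteq B}w_g\Big).
\end{equation}

\subsubsection{Growth profiles of nested groups}

A \emph{hierarchy} is a family of nonempty groups in which any two are disjoint or nested, such as workers within teams within firms. The \emph{subunits} of a group are the maximal members of the family strictly contained in it.

\begin{theorem}\label{thm:design}
Assign a target rate $\gamma_g\in[0,\log2]$ to each group in a hierarchy, and put $\tau_g=\Gamma^{-1}(\gamma_g)$. There is an environment with a fair binary event and independent signals that has these growth rates if and only if
\begin{equation}\label{eq:tree}
\tau_g\ \ge\sum_{g'\text{ subunit of }g}\tau_{g'}\quad\text{for every }g,
\qquad\text{and}\qquad
\sum_{g\text{ maximal}}\tau_g\le1 .
\end{equation}
\end{theorem}

For necessity, disjoint groups have independent signals. By Theorem~\ref{thm:main}, the share of their union is at least the sum of their shares. Adding further signals cannot lower a share, and no share exceeds one. For sufficiency, let $w_g$ be the slack in the first condition of Eq.~\eqref{eq:tree}, and set $w_g=0$ outside the hierarchy. The weights of the groups contained in $g$ sum to $\tau_g$, and the total weight is at most one. Equation~\eqref{eq:design} then gives the target rates.

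\subsubsection{Limits on competing groups}

If a population is divided into $k$ groups, the slowest grows at rate at most $\Gamma(1/k)$, and this bound is attained. Table~\ref{tab} compares it with the bound from ordinary superadditivity. When all $k$ groups reach it, their signals together determine the event.

\begin{table}[h]
\caption{The largest growth rate that $k$ disjoint groups can all have, in bits, for a fair binary event and independent signals.}\label{tab}
\begin{ruledtabular}
\begin{tabular}{cccc}
$k$ & Superadditivity bound & Exact value $\Gamma(1/k)$ & Synergy on merging\\ \hline
2 & 0.500 & 0.383 & 0.234\\
3 & 0.333 & 0.245 & 0.264\\
4 & 0.250 & 0.181 & 0.276
\end{tabular}
\end{ruledtabular}
\end{table}

\section{Discussion}

We have found the exact minimum synergy of independent signals about a fair binary event, and shown that it determines all the growth profiles of nested groups.

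First, the result complements the maximum synergy principle of Ref.~\cite{kemp}. Choosing partners to maximize synergy requires detailed knowledge of the environment. The minimum requires only the partners' growth rates. By Theorem~\ref{thm:design}, a group of two or more agents can have any rate between this minimum and $\log2$, so nothing more can be inferred from individual performance.

Second, the law makes the independence of knowledge testable. If two groups invest optimally in a fair binary event and their shares sum to more than one, their signals must be dependent. The same is true if their merger falls short of Eq.~\eqref{eq:main}. The test tolerates a small bias, such as that of a large random circuit. If $P(E=1)=1/2+\epsilon$, flipping the likelier outcome at random with total probability $|\epsilon|$ produces a fair event, and changes each mutual information by at most $h(|\epsilon|)$.

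Third, the assumptions matter. Identical signals gain nothing from pooling. If $E$ is a pair of independent bits and two agents see one each, their synergy is zero. Shares are also not supermodular on overlapping groups. To see this, take three fair bits and let $S_2$ choose whether $E=S_1$ or $E=S_3$. The groups $\{1,2\}$ and $\{2,3\}$ each hold half a bit, and so each has a share above $1/2$, while their intersection has share zero. The exact law for biased events, and the set of profiles for general overlapping groups, remain open.

\section{Appendix}

We write $\ell(m)=\log[m/(1-m)]=-h'(m)$ for the log-odds and $\sigma=\ell^{-1}$. Angle brackets denote averages.

\subsection{Properties of the share scale}\label{app:scale}

For $z\ge0$ let $\Psi(z)=e^zh(e^{-z})$. Then $\Psi(0)=0$, and for $z>0$
\begin{equation}
\Psi'(z)=-e^z\log(1-e^{-z})=\sum_{k\ge0}\frac{e^{-kz}}{k+1}>1 .
\end{equation}
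Thus $\Psi$ is an increasing, strictly concave bijection of $[0,\infty)$, and $\Psi^{-1}$ is $1$-Lipschitz. Since $\Gamma(\tau)=\log2-\frac12\Psi\big((1-\tau)\log2\big)$, the function $\Gamma$ is increasing and strictly convex, and
\begin{equation}\label{eq:z}
\Psi^{-1}\big(2H(E|Z)\big)=\big(1-\tau(Z)\big)\log2 .
\end{equation}

\begin{lemma}\label{lem:psi}
(a) For $d\ge0$, the function $G_d(x)=\Psi(\Psi^{-1}(x)+d)$ is convex on $(0,\infty)$.

(b) If $\omega$ is a random variable with finitely many values, then $C(\theta)=\Psi^{-1}\big(\langle\Psi(\omega+\theta)\rangle\big)$ is concave for $\theta\ge-\min\omega$.
\end{lemma}

\noindent\emph{Proof.}
Put $\psi_1=\Psi'$ and $\psi_2=-\Psi''$. Both are decreasing, and both are log-convex because they are positive sums of exponentials. At $x=\Psi(z)$ we have $G_d'(x)=\psi_1(z+d)/\psi_1(z)$, which is nondecreasing in $z$. This proves (a).

For (b), by continuity we may take $\theta>-\min\omega$. Differentiating $\Psi(C)=\langle\Psi\rangle$ twice shows that $C''\le0$ is equivalent to
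\begin{equation}\label{eq:need}
\frac{\langle\psi_2\rangle}{\langle\psi_1\rangle^2}\ \ge\ \frac{\psi_2(C)}{\psi_1(C)^2},
\end{equation}
where the averaged functions are evaluated at $\omega+\theta$.

The slope $d\psi_1/d\Psi=\psi_1'/\psi_1$ increases with $z$, so $\psi_1$ is a convex function of $\Psi$. By Jensen's inequality, $\langle\psi_1\rangle=\psi_1(C_*)$ for some $0<C_*\le C$. The slope $d\psi_2/d\psi_1=-\psi_2'/\psi_2$ decreases with $z$, and hence increases with $\psi_1$. So $\psi_2$ is a convex function of $\psi_1$, and $\langle\psi_2\rangle\ge\psi_2(C_*)$. Finally,
\[
\frac1{\psi_1(z)}=\int_0^1(1-e^{-z})^r\,dr
\]
is concave, so its derivative $\psi_2/\psi_1^2$ is at least as large at $C_*$ as at $C$. This gives Eq.~\eqref{eq:need}. \hfill$\square$

\subsection{An inequality for two-valued beliefs}

For $\theta>0$ define
\begin{equation}\label{eq:K}
K(\theta)=\frac{\theta\coth\theta}{\log(2\cosh\theta)} .
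\end{equation}
The numerator minus the denominator has derivative $(\tanh\theta-\theta)/\sinh^2\theta<0$ and tends to zero at infinity. This difference is therefore positive and decreasing, while the denominator increases. Hence $K$ is strictly decreasing, starting from $K(0^+)=1/\log2$.

\begin{lemma}\label{lem:two}
Let $n$ take two values $0<n_-<n_+<1$, each with positive probability. Suppose its mean $\nu$ is less than $1/2$ and $n_-+n_+\ge1$. Then
\[
\frac{\langle\log(1-n)\rangle}{\log(1-\nu)}>\frac{\langle\log n\rangle}{\log\nu}.
\]
\end{lemma}

\noindent\emph{Proof.}
Let $\rho(n)=\log(1-n)/\log(1-\nu)-\log n/\log\nu$. Then $\rho(\nu)=0$, and $\rho'$ is a positive combination of $1/n$ and $1/(1-n)$. So
\[
\kappa(n)=\frac{\rho(n)}{n-\nu}=\int_0^1\rho'\big(\nu+r(n-\nu)\big)\,dr
\]
is convex. For a two-valued law with mean $\nu$, the claim $\langle\rho\rangle>0$ is equivalent to $\kappa(n_+)>\kappa(n_-)$. By convexity, it is enough to prove this when $n_+=1-n_-$, keeping $n_-$ and $\nu$ fixed.

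Write $1-2n_-=\tanh\theta$ and $1-2\nu=\tanh\theta_0$, so that $0<\theta_0<\theta$. Put $a=-\langle\log n\rangle$ and $b=-\langle\log(1-n)\rangle$. Then $a+b=2\log(2\cosh\theta)$ and $a-b=2\theta\coth\theta\tanh\theta_0$, so
\[
\frac{a-b}{a+b}=K(\theta)\tanh\theta_0 .
\]
For $a_0=-\log\nu$ and $b_0=-\log(1-\nu)$ the same ratio is $K(\theta_0)\tanh\theta_0$, which is larger. Hence $b/a>b_0/a_0$, as claimed. \hfill$\square$

\subsection{Proof of the minimum synergy law}

We study an environment that violates Eq.~\eqref{eq:main} as much as possible. We reduce it to a $2\times3$ table and then show that every such table can be improved. The reduction of alphabets and the use of common tangents follow the method of Witsenhausen and Wyner~\cite{ww}. Our treatment of the last table parallels recent work on other extremal problems for binary channels. Pichler~\cite{pichler} also shows that interior optimizers are symmetric, and Guo~\cite{guo} determines the skew of a common tangent like the one used below.

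\subsubsection{An extremal environment}

Write $H_X=H(E|X)$, and similarly $H_Y$ and $H_{XY}$. Put $z_X=\Psi^{-1}(2H_X)$ and $z_Y=\Psi^{-1}(2H_Y)$. By Eq.~\eqref{eq:z}, a counterexample to Theorem~\ref{thm:main} has
\[
\Delta_0=\log2+\Psi^{-1}(2H_{XY})-z_X-z_Y>0 .
\]
All three entropies are approximated arbitrarily well by quantizing $X$ and $Y$ separately~\cite{gray}. We may therefore assume that each signal has at most $Q$ values, for some $Q\ge4$.

An environment is now given by row probabilities $p_x$, column probabilities $q_y$, and a table $m_{xy}=P(E=1|x,y)$. The beliefs of the two agents are $M_x=\sum_yq_ym_{xy}$ and $N_y=\sum_xp_xm_{xy}$, and
\[
H_X=\sum_xp_xh(M_x),\qquad H_Y=\sum_yq_yh(N_y),\qquad H_{XY}=\sum_{x,y}p_xq_yh(m_{xy}).
\]
Fix $0<\delta<\Delta_0/2$. Over the compact set of fair $Q\times Q$ environments, maximize the continuous function
\begin{equation}
\Delta=\log2+z-z_X-z_Y,\qquad z=\Psi^{-1}(2H_{XY}+\delta).
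\end{equation}
The maximum exceeds $2\delta$. Choose a maximizer with the fewest rows and columns of positive probability in total, and ignore those of probability zero.

Since $H_{XY}\le H_Y$, we have $z\le z_Y+\delta$, and so $\log2-z_X>\delta$. Thus $2I(E;X)=\Psi(\log2)-\Psi(z_X)>\delta$. By independence, $H_Y-H_{XY}=I(E,Y;X)\ge I(E;X)$, and hence $z<z_Y$. The same argument applies with $X$ and $Y$ exchanged, so
\begin{equation}\label{eq:order}
0<z<z_X<\log2,\qquad 0<z<z_Y<\log2 .
\end{equation}

\emph{There are at most three rows and three columns.} Suppose there are four or more rows. Then $p$ lies in the interior of a segment of probability vectors, supported on these rows, along which $P(E=1)$ and $H_X$ are constant. Extend the segment until a row loses all its probability. Along it, $H_{XY}$ is affine and $H_Y$ is concave. Let $d=z_Y-z>0$ at the maximizer. By Lemma~\ref{lem:psi}(a),
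\[
2H_Y-G_d(2H_{XY}+\delta)
\]
is concave on the segment. It is nonnegative by maximality and vanishes at an interior point, so it vanishes throughout. An endpoint is then a maximizer with fewer rows, a contradiction. Columns are treated in the same way.

\subsubsection{Decisive observations}

Call a row or column \emph{decisive} if its belief is $0$ or $1$, so that all its entries have that value.

\emph{There cannot be both a decisive row and a decisive column.} Suppose there are. Every decisive row meets every decisive column, so they all have the same belief. Replacing $E$ by $1-E$ if necessary, this belief is $1$.

Let $a,b\in(0,1)$ be the total probabilities of the nondecisive rows and columns. For $\theta\in[\log a,-\log b]$, multiply the probabilities of nondecisive rows by $e^{-\theta}$ and those of nondecisive columns by $e^{\theta}$. Rescale the decisive probabilities to keep the totals equal to one. This leaves $H_{XY}$ and every $P(x,y,E=0)$ unchanged, so $E$ remains fair. It multiplies $1-M_x$ by $e^\theta$ and $1-N_y$ by $e^{-\theta}$.

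Put $\omega_x=-\log(1-M_x)$ and $\omega'_y=-\log(1-N_y)$ at $\theta=0$. Averaging conditionally on $E=0$, we have
\[
2H_X=\langle\Psi(\omega-\theta)\rangle,\qquad 2H_Y=\langle\Psi(\omega'+\theta)\rangle .
\]
By Lemma~\ref{lem:psi}(b), $\Delta$ is convex in $\theta$. It is maximal at the interior point $\theta=0$, so it is constant. At $\theta=\log a$ the decisive rows disappear, contradicting minimality.

Exchanging the agents if necessary, we assume from now on that no row is decisive.

\subsubsection{Optimality conditions}

By Eq.~\eqref{eq:order}, $\Delta$ is a smooth function of $(H_{XY},H_X,H_Y)$ near the maximizer. Its gradient is a positive multiple of $(1,-\alpha,-\beta)$, where
\[
\alpha=\frac{\Psi'(z)}{\Psi'(z_X)}>1,\qquad\beta=\frac{\Psi'(z)}{\Psi'(z_Y)}>1 .
\]
Since $I(E;X)>0$, two rows have different beliefs. Moving probability between them changes the entropies smoothly and changes $P(E=1)$ at a nonzero rate. Choose $c$ so that
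\begin{equation}
\Lambda=H_{XY}-\alpha H_X-\beta H_Y+c\,P(E=1)
\end{equation}
is stationary under this move.

Each perturbation in this step has size $\epsilon$, keeps decisive columns decisive, and changes the entropies by $O(\epsilon\log(1/\epsilon))$. The move above then restores fairness while changing $\Lambda$ by $o(\epsilon)$. So none of these perturbations can raise $\Lambda$ by a positive multiple of $\epsilon$, since it would then raise $\Delta$.

First, vary an entry $m_{xy}$ in a nondecisive column. If the entry were $0$ or $1$, moving it inward would raise $H_{XY}$ by order $\epsilon\log(1/\epsilon)$ and change the other terms by $O(\epsilon)$. Hence $0<m_{xy}<1$, and stationarity gives
\begin{equation}\label{eq:logit}
\ell(m_{xy})=\alpha\ell(M_x)+\beta\ell(N_y)+c .
\end{equation}
Rows with equal beliefs are therefore identical and could be merged. By minimality the $M_x$ are distinct, and so are the beliefs of the nondecisive columns.

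Second, move probability $\epsilon$ from row $x$ to a new row $r=(r_y)$, which is possible because $Q\ge4$. We require $r_y=N_y$ in decisive columns, and allow any $r_y\in[0,1]$ elsewhere. The change in $\Lambda$ is $\epsilon[\pi(r)-\pi(m_{x\cdot})]+o(\epsilon)$, where
\begin{equation}\label{eq:row}
\pi(r)={\sum_y}'q_y\big[h(r_y)+v_yr_y\big]-\alpha h\Big(\sum_yq_yr_y\Big),\qquad v_y=\beta\ell(N_y)+c .
\end{equation}
The primed sum runs over nondecisive columns. Thus every row of the table is a global maximizer of $\pi$. In the same way, every column is a global maximizer, over all vectors with entries in $[0,1]$, of
\begin{equation}\label{eq:col}
\tilde\pi(r)=\sum_xp_x\big[h(r_x)+u_xr_x\big]-\beta h\Big(\sum_xp_xr_x\Big),\qquad u_x=\alpha\ell(M_x)+c .
\end{equation}

\subsubsection{Counting rows and columns}

Let $j$ be the number of rows, and $k$ the number of nondecisive columns. We have $k\ge1$ because $H_Y>0$. Let $q^{(0)}$ and $q^{(1)}$ be the total probabilities of the columns with beliefs $0$ and $1$, and let $b\in\{0,1,2\}$ count how many of these two numbers are positive.

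Put $L(u)=\log(1+e^u)$. We have $L(u)=\max_r[h(r)+ur]$ and $-h(M)=\sup_u[uM-L(u)]$, the latter attained at $u=\ell(M)$. Consider
\[
\Phi(r,u)=q^{(1)}u+{\sum_y}'q_y\big[h(r_y)+(u+v_y)r_y\big]-\alpha L(u/\alpha).
\]
Its supremum over $u$ is $\pi(r)$. Its maximum over $r$ is
\[
f(u)=q^{(1)}u+{\sum_y}'q_yL(u+v_y)-\alpha L(u/\alpha).
\]
Since each row maximizes $\pi$, the $j$ distinct points $\alpha\ell(M_x)$ are global maximizers of $f$. By Rolle's theorem, $f'$ has at least $2j-1$ zeros.

Set $\xi=e^u$ and $\Pi(\xi)=\prod_y'(1+e^{v_y}\xi)$. Define polynomials $A$ and $B$ of degree at most $k$ by
\[
\frac A\Pi=q^{(1)}+{\sum_y}'q_y\sigma(u+v_y),\qquad B=\Pi-A .
\]
If $q^{(1)}=0$ then $A$ has no constant term, and if $q^{(0)}=0$ then $B$ has no term of degree $k$. Now $f'=A/\Pi-\sigma(u/\alpha)$ vanishes exactly when $A(\xi)-\xi^{1/\alpha}B(\xi)=0$. Since $0<1/\alpha<1$, this is a nonzero combination of at most $2k+b$ distinct real powers of $\xi$. A nonzero combination of $N$ distinct real powers has at most $N-1$ positive zeros, by induction using Rolle's theorem. Hence $2j-1\le2k+b-1$.

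If $b=0$ there is one more zero. In that case $\alpha>1$ makes $f'$ positive for large $u$, so $f'$ must vanish again beyond the largest of the $j$ maximizers. This gives $2j\le2k-1$. For each of $b=0,1,2$ we conclude that
\[
j\le k+b-1 .
\]
The same argument applied to $\tilde\pi$, with no decisive rows, gives $k\le j-1$. Therefore $b=2$ and $j=k+1$. As there are at most three columns, $k=1$ and $j=2$.

\subsubsection{The remaining table}

We are left with two rows and three columns. One column is all zeros and one is all ones. The third has probability $q\in(0,1)$ and entries $0<n_-<n_+<1$. Let $n$ be the entry of this column in a random row, and let $\nu=\langle n\rangle$. Replacing $E$ by $1-E$ if necessary, we take $\nu\le1/2$.

By fairness, a row with entry $n$ has belief $M(n)=\frac12+q(n-\nu)$. This lies in $(0,1)$ for all $n\in[0,1]$. By Eq.~\eqref{eq:row}, both $n_-$ and $n_+$ maximize
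\[
F(n)=q\,[h(n)+vn]-\alpha h\big(M(n)\big)
\]
on $[0,1]$, where $v=\beta\ell(\nu)+c$.

The three columns have the same value of $\tilde\pi$, which is $0$ for the column of zeros. By Eq.~\eqref{eq:logit}, $u_x=\ell(n_x)-\beta\ell(\nu)$. The column of ones then gives $\langle\ell(n)\rangle=\beta\ell(\nu)$. For the third column we use $h(n)+n\ell(n)=-\log(1-n)$. Together the two conditions become
\begin{equation}\label{eq:equal}
\frac{\langle\log(1-n)\rangle}{\log(1-\nu)}=\frac{\langle\log n\rangle}{\log\nu}=\beta .
\end{equation}

\emph{The case $\nu<1/2$.} The second derivative
\[
F''(n)=-\frac q{n(1-n)}+\frac{\alpha q^2}{M(n)(1-M(n))}
\]
has the sign of the strictly concave quadratic $\alpha qn(1-n)-M(n)(1-M(n))$. The derivative $F'$ vanishes at $n_-$, at $n_+$, and at a point between them. So both roots of the quadratic, and hence its vertex, lie in $(n_-,n_+)$. The slope of the quadratic at $1/2$ is $q^2(1-2\nu)>0$, so its vertex lies above $1/2$. Thus $n_-<\nu<1/2<n_+$.

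Let $D(x)=F(\frac12+x)-F(\frac12-x)$. For $0<x<1/2$, the belief $M(\frac12+x)$ is farther from $1/2$ than $M(\frac12-x)$ is, so $D''(x)>0$. We have $D(0)=0$, and $D(\frac12-n_-)\le0$ because $n_-$ maximizes $F$. Hence $D<0$ on $(0,\frac12-n_-)$. But $D(n_+-\frac12)\ge0$ because $n_+$ maximizes $F$. Therefore $n_-+n_+\ge1$, and Lemma~\ref{lem:two} contradicts Eq.~\eqref{eq:equal}.

\emph{The case $\nu=1/2$.} Now $\langle\ell(n)\rangle=0$ and $\langle n-\frac12\rangle=0$, so $\ell(n)/(n-\frac12)$ takes the same value at $n_-$ and $n_+$. This ratio is a strictly increasing function of $|n-\frac12|$. Hence $n_\pm=(1\pm\tanh\theta)/2$ for some $\theta>0$, and the two rows are equally likely. Their beliefs are $(1\pm t)/2$, where $t=q\tanh\theta$. Equations~\eqref{eq:logit} and~\eqref{eq:equal}, together with $K(\theta)<1/\log2$, give
\begin{equation}\label{eq:ab}
\alpha\artanh t=\theta,\qquad\beta=\frac{\log(2\cosh\theta)}{\log2}>\theta\coth\theta .
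\end{equation}

Keep the table fixed. Move probability $\epsilon/2$ from the column of zeros to the column of ones, and give the row with entry $n_\pm$ probability $\frac12\mp\epsilon/(2t)$. The row beliefs become $(1+\epsilon\pm t)/2$, and $\nu$ becomes $\frac12-\epsilon/(2q)$. The event remains fair and $H_{XY}$ is unchanged.

Let $\phi(x)=\log2-h\big(\frac{1+x}2\big)$, so that $\phi'(x)=\artanh x$. Then $H_Y$ falls by $q\phi(\epsilon/q)=\epsilon^2/(2q)+O(\epsilon^4)$. The quantity $\log2-H_X$ becomes
\[
\Big(\frac12-\frac\epsilon{2t}\Big)\phi(t+\epsilon)+\Big(\frac12+\frac\epsilon{2t}\Big)\phi(t-\epsilon)
=\phi(t)+\epsilon^2\Big[\frac{\phi''(t)}2-\frac{\phi'(t)}t\Big]+O(\epsilon^4).
\]
Since $\phi''(t)\ge\phi'(t)/t$, the bracket is at least $-\phi'(t)/(2t)$. By Eq.~\eqref{eq:ab}, $\Lambda$ rises by at least
\[
\epsilon^2\Big[\frac\beta{2q}-\frac\theta{2t}\Big]+O(\epsilon^4)=\frac{\epsilon^2}{2q}\big(\beta-\theta\coth\theta\big)+O(\epsilon^4),
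\]
which is positive for small $\epsilon$. All the entropies change by $O(\epsilon^2)$, so the change in $\Delta$ is a positive multiple of the change in $\Lambda$, up to $O(\epsilon^4)$. This contradicts maximality.

Both cases are impossible, so no counterexample exists. This proves Theorem~\ref{thm:main}. \hfill$\square$

\end{document}
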